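# The Limits of Approximating FlipDyn: Sharp Thresholds for Linear-Quadratic Takeover Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FlipDyn game, a defender and an adversary pay to seize a dynamical system. The linear-quadratic game has a closed-form solution for scalar plants, while the known quadratic recursions in higher dimensions are approximate. We determine how accurate any efficient method can be. Suppose that the defender starts in control, the state cost is at least $g|x|^2$, and a takeover costs the defender $d|x|^2$ and the adversary $a|x|^2$. For all fixed positive rationals $g,a,d$, we prove: (i) With given controllers, the best polynomial-time approximation factor for the finite-horizon value is exactly $\min\{1+d/g,\ g/(g-a)_+\}$, unless P = PSPACE. The lower bound holds for time-invariant systems that are stable under arbitrary switching. (ii) If the players also choose inputs, each charged when applied, the best factor is exactly $1+d/g$, unless P = NP. This holds already for time-varying two-dimensional plants with scalar inputs and binary-encoded data. (iii) With given time-invariant stable closed loops, the steady-state value is computable if and only if $a\le g$. For $a>g$, the best factor achieved by any algorithm is $1+d/g$. Each optimal factor is attained by a game in which one player's takeovers are free.

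## I. Introduction

An attacker who gains access to a control loop can replace the operator's commands with its own. Guarding the loop is costly, and the damage from an intrusion depends on the physical state. A designer therefore needs to know when guarding is worthwhile, and what performance can be guaranteed.

FlipIt [1] models the contest for a static resource. Banik and Bopardikar added dynamics in the FlipDyn game [2], and then let the players design their controllers in FlipDyn with control, or FlipDyn-Con [3]. Both papers give closed forms for scalar linear systems with quadratic costs. In dimension $n\ge2$, a ratio of polynomials in the state enters the value recursion. Both papers replace it by a quadratic form, which in [3] gives an $\mathcal O(Ln^3)$ method for horizon $L$. Neither proves an approximation ratio. Later work treats graphs [4], with closed forms again for scalar dynamics, and cooperative takeovers [5]. These works leave open whether the $n$-dimensional adversarial game can be solved efficiently to a prescribed accuracy.

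Lower bounds are known when a player chooses the mode freely. Optimizing a switching sequence is NP-hard [6], the joint spectral radius is hard to approximate [7], and matrix multiplication games have uncomputable values [8]. Probabilistically checkable debates show that several alternating optimization problems are PSPACE-hard to approximate [9]. These results do not transfer directly to FlipDyn, because the player in control can block every switch for a fixed price. That option confines the value to a constant-factor window. The question is how much of the window an algorithm can remove.

We answer this question with the following results.

1. **Two solvable games.** Making defense free gives the factor $1+d/g$. With given controllers and $a<g$, making attack free gives $g/(g-a)$. Both bounds are elementary and come with a defender strategy.
2. **The threshold for given controllers.** Any constant improvement on the better of these factors is PSPACE-hard. This holds for time-invariant systems with polynomially bounded entries that are stable under arbitrary switching.
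3. **The threshold with control.** If inputs are charged when applied, any constant improvement on $1+d/g$ is NP-hard, already for time-varying plants with $n=2$ and binary-encoded data. Thus an LQR controller that defends at every step has the best worst-case ratio among efficiently computable strategies, unless P = NP.
4. **A computability transition.** For given time-invariant stable closed loops, the limit of the finite-horizon values is computable when $a\le g$. When $a>g$, no algorithm improves on $1+d/g$.

The main idea behind the second result is that a period of uninterrupted control acts as a logic gate. The gate transmits almost the whole window of values, provided that almost all of its inputs agree. We evaluate quantified Boolean formulas with such gates by repeatedly discarding one of several candidate answers. Pruning a list of candidates goes back to Cai and Hemachandra [10], and its connection with threshold gates appears in the hypotheses games of Kozachinskiy and Podolskii [11]. We realize the pruning by linear maps and the gates by takeover equilibria.

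Section II defines the games. Section III gives the upper bounds, and Section IV gives the matching lower bounds. Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

The FlipDyn state $\alpha_k\in\{0,1\}$ records whether the defender (player 0) or the adversary (player 1) holds the plant. At each time $k=1,\dots,L$, both players observe $(x_k,\alpha_k)$ and simultaneously choose takeover actions $\pi_k^0,\pi_k^1\in\{0,1\}$, possibly at random. If only player $j$ acts, then $\alpha_{k+1}=j$. Otherwise $\alpha_{k+1}=\alpha_k$.

In the game with **given controllers** [2], the state $x_k\in\mathbb R^n$ obeys $x_{k+1}=F_k^{\alpha_{k+1}}x_k$. The defender minimizes, and the adversary maximizes, the expectation of

$$
J=\sum_{k=1}^{L+1}x_k^{\mathsf T}G_k^{\alpha_k}x_k+\sum_{k=1}^{L}(d\pi_k^0-a\pi_k^1)|x_k|^2. \tag{1}
$$

In the game **with control** [3], the players also choose inputs $u_k$ and $w_k$, and

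$$
x_{k+1}=E_kx_k+(1-\alpha_{k+1})B_ku_k+\alpha_{k+1}H_kw_k.
$$

Step $k$ then adds $(1-\alpha_{k+1})u_k^{\mathsf T}M_ku_k-\alpha_{k+1}w_k^{\mathsf T}N_kw_k$ to (1). We do not restrict the feedback laws to be linear.

**Remark 1.** We charge an input exactly when it drives the plant. The cost displayed in [3] indexes this charge by $\alpha_k$. With unrestricted inputs, that convention would give the adversary an arbitrarily large free input at each takeover. The distinction does not arise with given controllers.

**Assumption 1.** The numbers $g,a,d>0$ are fixed rationals, $G_k^\alpha\succeq gI$, and $M_k,N_k\succ0$. The game starts with the defender in control and a nonzero state. All data are rational and written in binary, except for the horizon, which is written in unary.

Let $V$ denote the saddle-point value from the initial state.

**Definition 1.** An *$r$-approximation* is a rational $\ell$ with $\ell\le V\le r\ell$. A defender strategy *guarantees* a number if its expected cost is at most that number against every adversary.

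## III. FlipDyn with Free Takeovers

### A. Saddle-point value

Let $V_k^\alpha$ be the value function at time $k$, with $V_{L+1}^\alpha(x)=x^{\mathsf T}G_{L+1}^\alpha x$. With given controllers, the continuation values are $v^\alpha=V_{k+1}^\alpha(F_k^\alpha x)$. With control, an input matters only if its owner holds the plant at time $k+1$. It can therefore be optimized separately from the takeover action:

$$
\begin{aligned}
v^0&=\inf_u\{V_{k+1}^0(E_kx+B_ku)+u^{\mathsf T}M_ku\},\\
v^1&=\sup_w\{V_{k+1}^1(E_kx+H_kw)-w^{\mathsf T}N_kw\}.
\end{aligned}
$$

The remaining $2\times2$ matrix games are solved in [3, Theorem 1]. For $x\ne0$ and $\Delta=(v^1-v^0)/|x|^2$, their values give

$$
\begin{aligned}
V_k^0(x)&=x^{\mathsf T}G_k^0x+v^0+|x|^2\varphi(\Delta),\\
V_k^1(x)&=x^{\mathsf T}G_k^1x+v^1-|x|^2\psi(\Delta),
\end{aligned} \tag{2}
$$

where

$$
\varphi(\Delta)=\begin{cases}0,&\Delta\le a,\\ \Delta-a,&a<\Delta\le d,\\ d-ad/\Delta,&\Delta>\max\{a,d\},\end{cases}
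$$

and $\psi$ is the same function with $a$ and $d$ exchanged. The last terms of (2) are zero at $x=0$. If $v^1=\infty$, we use $\varphi(\infty)=d$ and $\psi(\infty)=a$.

Both functions are nondecreasing and 1-Lipschitz, and

$$
0\le\varphi(\Delta)\le\min\{d,\Delta_+\},\qquad 0\le\psi(\Delta)\le\min\{a,\Delta_+\}.
$$

Consequently, (2) is monotone and nonexpansive in $(v^0,v^1)$ for the maximum norm. Moreover, $V_k^\alpha(x)\ge x^{\mathsf T}G_k^\alpha x$, and $V_k^\alpha$ is homogeneous of degree two.

### B. Two solvable games

Let $V_{\rm LQ}$ be the cost when the defender holds the plant throughout and nobody acts. With control, this is the optimal LQR cost. It is the value of the game with $d=0$.

With given controllers, the game with $a=0$ is also explicit. Let $\bar x_k$ be the trajectory under the defender's control. Let $\theta_k$ be the total state cost from time $k+1$ onward if the adversary takes over at step $k$ and keeps the plant. Set $U_{L+1}=\bar x_{L+1}^{\mathsf T}G^0_{L+1}\bar x_{L+1}$ and

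$$
U_k=\bar x_k^{\mathsf T}G_k^0\bar x_k+\min\big\{\max\{U_{k+1},\theta_k\},\ U_{k+1}+d|\bar x_k|^2\big\}. \tag{3}
$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) In both games, $V_{\rm LQ}\le V\le(1+d/g)V_{\rm LQ}$. The defender guarantees the upper bound by acting at every step and, in the game with control, using the LQR inputs.*

*(ii) With given controllers, $(1-a/g)U_1\le V\le U_1$. The defender guarantees $U_1$ by acting exactly when it holds the plant and $\theta_k>U_{k+1}+d|\bar x_k|^2$.*

See Appendix A for the proof.

**Computational cost.** Each bound needs one Riccati or Lyapunov recursion and can be computed exactly in polynomial time. With given controllers, the better bound has the factor

$$
\rho=\min\Big\{1+\frac dg,\ \frac{g}{(g-a)_+}\Big\},\qquad\text{where } g/0=\infty.
$$

## IV. Limits of Approximation for LQ Problems

The strategies in Theorem 1 never randomize and never recover a lost plant. We now show that their approximation factors for the value are nevertheless optimal.

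### A. Given controllers

Consider a complete $q$-ary tree whose nodes are words $\omega$ over $\{1,\dots,q\}$ and whose leaves have labels in $\{0,1\}$. Call a leaf *$b$-solid* if its label is $b$. Call an inner node *$b$-solid* if at least $q-1$ of its children are $b$-solid. A node need not be solid for either value of $b$.

**Lemma 1.** *Fix $q\ge3$. Given a quantified Boolean formula with truth value $b$, one can construct in polynomial time a polynomially bounded depth $K$, matrices $T_1,\dots,T_q$, and vectors $y_\emptyset,c$, with entries in $\{0,1\}$, such that:*

1. *The vectors defined by $y_{\omega j}=T_jy_\omega$ all have the same nonzero Euclidean norm.*
2. *For $|\omega|=K$, the number $c^{\mathsf T}y_\omega$ belongs to $\{0,1\}$.*
3. *With these leaf labels, the root is $b$-solid.*

Appendix B proves the lemma. The constant norm makes the state and takeover costs independent of the data being processed.

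**Theorem 2.** *Let Assumption 1 hold, and fix $1\le r<\rho$. With given controllers, computing an $r$-approximation of $V$ is PSPACE-hard. This remains true when $G_k^\alpha=gI$, the matrices $F^0,F^1$ are time-invariant with polynomially bounded entries, and the system is exponentially stable under arbitrary switching. For every $r>1$, an $r$-approximation is computable in polynomial space.*

In the proof, given in Appendix C, the current holder cycles through $q$ phases, and a takeover in phase $j$ moves to child $j$. The defender's value can accumulate at any rate in $[g,g+d]$. If the squared state is larger by a factor $\mu$ under adversarial control, the adversary's rate lies in $[\mu(g-a),\mu g]$. Values in the overlap of these intervals pass through both kinds of gate. The largest ratio between the endpoints of the overlap is $\rho$.

### B. Two-dimensional systems with control

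For $n=1$, homogeneity reduces (2) to a recursion on two numbers, as in [3]. One more state coordinate makes the bound of Theorem 1(i) optimal, however small $a$ is.

**Theorem 3.** *Let Assumption 1 hold, and fix $1\le r<1+d/g$. In the game with control, computing an $r$-approximation of $V$ is NP-hard. This remains true for time-varying plants with $n=2$, scalar inputs, $G_k^\alpha=gI$, and finite value functions.*

*On the same class, it is NP-hard to compute, to a sufficiently small constant accuracy, the initial takeover probability of a defender strategy that guarantees $rV$.*

The proof is in Appendix D. One coordinate plays a scalar game with a completely mixed equilibrium, so its final value is a random product of closed-loop gains. The other coordinate stores a target for that product. An initial adversarial input amplifies the small effect of hitting the target. Unlike Theorem 2, this reduction uses exponentially large and small numbers.

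### C. Steady-state value

The simulations in [2], [3] examine the value recursion as the horizon grows. For time-invariant data and given Schur stable closed loops $F^0,F^1$, the finite-horizon values increase to a finite limit $V_\infty$. We call this limit the *steady-state value*.

**Theorem 4.** *Under Assumption 1, consider time-invariant games with given controllers and Schur stable $F^0,F^1$.*

*(i) If $a\le g$, an algorithm computes $V_\infty$ to any prescribed relative accuracy.*

*(ii) If $a>g$, a $(1+d/g)$-approximation of $V_\infty$ is computable. For each fixed $r<1+d/g$, no algorithm computes an $r$-approximation, even when $G^0=G^1=gI$ and both $F^0$ and $F^1$ are nilpotent.*

Appendix E contains the proof. When $a>g$, holding the plant costs the adversary more than the running damage that it causes. A sequence of such steps subtracts an almost constant amount from the value. Combined with growth of the state, this subtraction restores a logical signal indefinitely.

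*A numerical example.* The scalar example in [3] uses $g=1$, $d=0.45$ and $a=0.25$. The table lists the optimal factors over all dimensions for these weights and for two larger attack prices. The two finite-horizon columns assume P ≠ PSPACE and P ≠ NP, respectively.

| $a$ | Given controllers | With control | Steady state, any algorithm |
|---|---|---|---|
| $0.25$ | $4/3$ | $1.45$ | arbitrarily close to $1$ |
| $0.75$ | $1.45$ | $1.45$ | arbitrarily close to $1$ |
| $1.25$ | $1.45$ | $1.45$ | $1.45$ |

## V. Conclusion and Future Directions

We determined the optimal polynomial-time approximation factors for linear-quadratic FlipDyn games under standard complexity assumptions. For given stable closed loops, we also located the attack price above which the steady-state value is uncomputable. The lower bounds apply to every method, so richer parameterizations of the value cannot improve these worst-case factors.

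Better guarantees will require more structure in the plant. In particular, the threshold with control remains open for time-invariant plants and for data of polynomial precision.

## References

[1] M. van Dijk, A. Juels, A. Oprea, and R. L. Rivest, "FlipIt: The game of 'stealthy takeover'," *J. Cryptology*, vol. 26, 2013.

[2] S. Banik and S. D. Bopardikar, "FlipDyn: A game of resource takeovers in dynamical systems," arXiv:2209.05574.

[3] S. Banik and S. D. Bopardikar, "FlipDyn with control: Resource takeover games with dynamics," arXiv:2310.14484.

[4] S. Banik, S. D. Bopardikar, and N. Hovakimyan, "FlipDyn in graphs: Resource takeover games in graphs," arXiv:2406.16812.

[5] S. Banik and N. Hovakimyan, "Flip-Team: Cooperative takeover games with stochastic human override," arXiv:2608.16311.

[6] Z. Wu and Q. He, "Optimal switching sequence for switched linear systems," arXiv:1805.04677.

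[7] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

[8] E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn, and V. Kozyakin, "Entropy games and matrix multiplication games," arXiv:1506.04885.

[9] A. Condon, J. Feigenbaum, C. Lund, and P. W. Shor, "Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions," *Chicago J. Theoret. Comput. Sci.*, 1995.

[10] J.-Y. Cai and L. A. Hemachandra, "Enumerative counting is hard," *Inform. and Comput.*, vol. 82, 1989.

[11] A. Kozachinskiy and V. Podolskii, "Multiparty Karchmer–Wigderson games and threshold circuits," arXiv:2002.07444.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[13] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Automat. Control*, vol. 51, 2006.

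[14] K. Ruohonen, "Reversible machines and Post's correspondence problem for biprefix morphisms," *Elektron. Informationsverarb. Kybernet.*, vol. 21, 1985.

[15] M. S. Paterson, "Unsolvability in $3\times3$ matrices," *Stud. Appl. Math.*, vol. 49, 1970.

## Appendix A: Proof of Theorem 1

(i) Since $0\le\varphi\le d$, backward induction in (2) places $V$ between the takeover-free costs with state weights $G_k^0$ and $G_k^0+dI$. We have $G_k^0+dI\preceq(1+d/g)G_k^0$, and the defender's input costs are nonnegative. This gives the bounds. A defender that always acts never loses the plant, and attacks only lower its cost. This gives the guarantee.

(ii) For $a=0$, we have $\psi=0$ and $\varphi(\Delta)=\min\{\Delta_+,d\}$. Thus (2) becomes (3), and the stated strategy is optimal in that game. Let $J_0$ be the cost (1) with $a=0$. Since $a|x|^2\le(a/g)x^{\mathsf T}G_k^\alpha x$, every play satisfies $(1-a/g)J_0\le J\le J_0$. Both claims follow. ∎

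## Appendix B: Proof of Lemma 1

*Step 1: A binary tree with simple records.* Write the formula in prenex form with a 3-CNF matrix. By repetition, give every clause four literals and make the number of clauses a power of two. The formula is then a complete binary tree of polynomial depth $D$, with one gate type, AND or OR, on each level. The upper levels assign the variables. The lower levels select a clause and a literal.

Give each node a *record* with one bit per literal occurrence, all zero at the root. Assigning a variable writes the resulting truth values into the positions of its literals. Each selection step copies the chosen half of the remaining positions to the front. At a leaf, the first bit is the value of the leaf. Every bit of a child's record is a constant or a bit of its parent's record, by a rule that depends only on the level and the choice of child.

*Step 2: Elimination.* Define a machine that stores the records of $q$ nodes on one level, with repetitions allowed, together with a function $f:\{0,1\}^q\to\{0,1\}$. It aims to preserve the invariant

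$$
f(\text{values of the stored nodes})=b. \tag{4}
$$

Initially all stored nodes are the root and $f$ is the first coordinate, so (4) holds.

One round moves down one level. Let $\sigma\in\{0,1\}^{2q}$ be the unknown vector of values of the children of the stored nodes. Composing $f$ with the gates on this level gives a function $\tilde f$, and (4) says that $\tilde f(\sigma)=b$.

The machine lists $\{0,1\}^{2q}$ in lexicographic order and reads $4^q-q+1$ letters. The letter $j$ deletes the $j$-th string of the current list, which always has at least $q$ strings before a deletion. At the end, $q-1$ strings remain.

These strings are distinguished by at most $q-2$ coordinates. Indeed, as long as two strings agree on all chosen coordinates, one further coordinate increases the number of distinct projections. Extend the choice to $q$ coordinates by a fixed rule, and store the corresponding children. Define the new $f$ to equal $\tilde f(s)$ on the projection of each remaining string $s$, and zero elsewhere. If $\sigma$ was not deleted, (4) is preserved.

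After $D$ rounds, the machine has read $K=D(4^q-q+1)$ letters. It outputs $f$ applied to the first bits of its records. Call a word *faithful* if it never deletes the current $\sigma$. A faithful word of length $K$ has output $b$. Every shorter faithful word has at least $q-1$ faithful children. By induction, every faithful word, including the empty word, is $b$-solid.

*Step 3: Linearization.* The control state $\zeta$ consists of the level, the function $f$ and the list. For fixed $q$, there are $\mathcal O(D)$ control states. Put the records and the two constants $0,1$ in a memory $z\in\{0,1\}^{n_z}$. A letter $j$ changes the control state according to $(\zeta,j)$ alone. It replaces each $z_i$ by $z_{\kappa(i)}$, for a known index map $\kappa=\kappa_{\zeta,j}$.

For an index tuple $I\in\{1,\dots,n_z\}^q$ and $s\in\{0,1\}^q$, let $y(\zeta,I,s)$ be the indicator that the control state is $\zeta$ and $z_I=s$. This vector has polynomial dimension and exactly $n_z^q$ ones. Its update under the letter $j$ is linear:

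$$
y'(\zeta',I,s)=\sum_{\zeta\,:\ \zeta\xrightarrow{\,j\,}\zeta'}y\big(\zeta,\kappa_{\zeta,j}(I),s\big).
$$

This defines $T_j$. Let $I_*$ list the first positions of the records. The output is the sum of $y(\zeta,I_*,s)$ over final control states $\zeta$ and strings $s$ accepted by the function stored in $\zeta$. This defines $c$. ∎

## Appendix C: Proof of Theorem 2

For the space bound, evaluate (2) depth first and round each value to polynomially many bits. States have polynomial bit length. By nonexpansiveness, the total error is at most $L+1$ times the rounding error. Since $V\ge g|x_1|^2$, this gives the required relative accuracy.

For hardness, we reduce from the evaluation of quantified Boolean formulas, which is PSPACE-complete [12].

*Step 1: Constants.* Choose a rational $\nu>1$ with $r<\mu:=\nu^2<\rho$. Define

$$
R_0(\xi)=g+\varphi(\xi),\qquad R_1(\xi)=\mu g-\mu\psi(-\xi/\mu).
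$$

These functions are nondecreasing and take values in $I_0=[g,g+d]$ and $I_1=[\mu(g-a),\mu g]$, respectively. They tend to the endpoints as $\xi\to\pm\infty$. Since $\mu<\rho$, both intervals contain $[g,\mu g]$.

Choose $g<w_-<w_+<\mu g$ with $w_+>rw_-$. Then choose $q\ge3$ and $\Xi>0$ so large that the following holds for both $\alpha$. A mean of $q$ values of $R_\alpha$ exceeds $w_+$ if at least $q-1$ arguments are at least $\Xi$. It is below $w_-$ if at least $q-1$ arguments are at most $-\Xi$. These constants depend only on $g,a,d,r$.

*Step 2: The plant.* Apply Lemma 1, and put $n_0=|y_\emptyset|^2$. For a large integer constant $C_1$, let

$$
\lambda=1-\frac1{C_1K},\qquad h=1-\lambda^2\le\frac12,\qquad \Lambda=\big\lceil\sqrt{\mu n_0/h}\,\big\rceil.
$$

The state space has one output coordinate and a block $(t,j)$ for each $0\le t<K$ and $1\le j\le q$. Each block is a copy of the space containing $y_\emptyset$, and $j$ is read cyclically. The *owner* of block $(t,j)$ is $\alpha=t\bmod2$. On a vector $y$ in this block:

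- $F^\alpha$ produces $\lambda y$ in block $(t,j+1)$.
- If $t<K-1$, then $F^{1-\alpha}$ produces $\lambda\nu^{1-2\alpha}T_jy$ in block $(t+1,1)$.
- If $t=K-1$, then $F^{1-\alpha}$ produces $\lambda\nu^{-\alpha}\Lambda c^{\mathsf T}T_jy$ in the output coordinate.

Both matrices annihilate the output coordinate. Their entries are polynomially bounded. They are block triangular in $t$, with diagonal blocks of norm at most $\lambda<1$, so the system is exponentially stable under arbitrary switching.

Start from $y_\emptyset$ in block $(0,1)$. Until the $K$-th change of control, the state at time $k$ is $\lambda^{k-1}\nu^\alpha y_\omega$ in a block $(|\omega|,j)$, and the owner $\alpha$ of that block holds the plant.

*Step 3: The stationary recursion.* We solve the time-invariant form of (2) on these states. Write the value of $\nu^\alpha y_\omega$ in block $(|\omega|,j)$ as $(n_0/h)W_{\omega,j}$. For a leaf $\omega$, set $W_{\omega,1}=(h/n_0)g\Lambda^2c^{\mathsf T}y_\omega$. This is $0$ for label 0 and belongs to $[\mu g,4\mu g]$ for label 1.

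At an inner node, abbreviate $W_j=W_{\omega,j}$ and $Y_j=W_{\omega j,1}$. Then (2) reads

$$
W_j=(1-h)W_{j+1}+hr_j,\qquad r_j=R_\alpha\Big(\frac{1-h}{h}(Y_j-W_{j+1})\Big). \tag{5}
$$

The right-hand side is a $(1-h)$-contraction in $W$. Hence (5) has a unique solution, obtained level by level from the leaves. Iterating (5) expresses each $W_j$ as a convex combination of the $r_i$, so $W_j\in I_\alpha$. It also follows from (5) that

$$
|W_j-W_{j+1}|\le h|I_\alpha|,\qquad \sum_jW_j=\sum_jr_j. \tag{6}
$$

*Step 4: Each level loses only $\mathcal O(h)$.* Put $C=2\Xi+q\max\{|I_0|,|I_1|\}$. Suppose that $Y_j\ge w$ for at least $q-1$ indices, where $w\le w_+$. We claim that $W_1\ge w-Ch$.

Otherwise, (6) gives $W_j<w-2\Xi h$ for every $j$. At least $q-1$ arguments of $R_\alpha$ in (5) are then at least $\Xi$. The mean of the $r_j$ therefore exceeds $w_+\ge w$, while the mean of the $W_j$ is below $w$. This contradicts (6).

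Symmetrically, if $Y_j\le w$ for at least $q-1$ indices and $w\ge w_-$, then $W_1\le w+Ch$. Induction over the solid nodes gives

$$
W_{\emptyset,1}\ge w_+-CKh\quad\text{if }b=1,\qquad W_{\emptyset,1}\le w_-+CKh\quad\text{if }b=0.
$$

Here $Kh\le2/C_1$.

*Step 5: Truncation.* On every reachable state at time $L+1$, both the terminal cost and the stationary solution are $\mathcal O((1-h)^Ln_0/h)$. By nonexpansiveness,

$$
|hV/n_0-W_{\emptyset,1}|=\mathcal O((1-h)^L).
$$

Take $C_1$ large, and then $L=C_2K$ with $C_2$ a large constant. The lower bound on $V$ for $b=1$ then exceeds $r$ times its upper bound for $b=0$. An $r$-approximation therefore decides the formula. ∎

## Appendix D: Proof of Theorem 3

We reduce from Subset Product, which is NP-complete [12]. Given integers $c_1,\dots,c_m\ge2$ and $C\ge1$, it asks whether some subset of the $c_k$ has product $C$. We may assume that every solution contains the index $m$. To arrange this, append an integer larger than the product of all the others and multiply $C$ by it.

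We number the steps $0,\dots,m+2$ and construct step 0 last. Let $\delta>0$ be a small rational constant depending only on $g,a,d,r$.

*Step 1: A scalar game.* Fix an integer $\Gamma\ge2$ with $\Gamma^2g\ge4(a+d)$. Set $p_{m+1}^0=p_{m+1}^1=g$, and for $k=m,\dots,1$ define

$$
\begin{aligned}
\Delta_k&=\Gamma^2(p_{k+1}^1-p_{k+1}^0/c_k),&M_k^*&=p_{k+1}^0/(c_k-1),\\
p_k^0&=g+\Gamma^2p_{k+1}^0/c_k+\varphi(\Delta_k),&p_k^1&=g+\Gamma^2p_{k+1}^1-\psi(\Delta_k).
\end{aligned}
$$

Induction gives $p_k^1\ge p_k^0\ge g$ and $\Delta_k\ge2(a+d)$. For $s'=\Gamma s+u$, completing the square gives

$$
M_k^*u^2+p_{k+1}^0s'^2=\frac{\Gamma^2p_{k+1}^0}{c_k}s^2+(M_k^*+p_{k+1}^0)\Big(s'-\frac{\Gamma s}{c_k}\Big)^2. \tag{7}
$$

Thus $p_k^\alpha s^2$ is the value of the scalar game with $E_k=\Gamma$, $B_k=1$, $H_k=0$ and input weights $M_k^*$.

Put $\eta_k^2=ad/\Delta_k^2\le1/2$, so that $\varphi'(\Delta_k)=\psi'(\Delta_k)=\eta_k^2$. Define a Markov chain $(\alpha_k,s_k)$ in which $\alpha_{k+1}\ne\alpha_k$ with probability $\eta_k^2$. Set $s_{k+1}=\Gamma s_k/c_k$ if $\alpha_{k+1}=0$, and $s_{k+1}=\Gamma s_k$ otherwise. Start the chain from $\alpha_1=s_1=1$.

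Every mode sequence has probability at least $\prod_k\eta_k^2$. Since $p_k^\alpha\le2^{\mathcal O(m)}$, we can compute a rational lower bound $\varpi=2^{-\mathrm{poly}}$ for this product. Put $s^*=\Gamma^m/C$ and $P=\Pr(s_{m+1}=s^*)$. Then $P\ge\varpi$ if the instance is solvable, and $P=0$ otherwise. Moreover, $s_{m+1}=s^*$ forces $\alpha_{m+1}=0$.

*Step 2: Adding the target.* Let $R$ be a large integer and $\varepsilon$ a small power of $1/4$, both to be chosen. The state is $(s,z)$, and we consider the game from $\xi=(1,\varepsilon)^{\mathsf T}$ at time 1. Take $H_k=0$ for $k\ge1$, and set all unspecified input weights to 1.

- For $1\le k\le m$, take $E_k=\operatorname{diag}(\Gamma,1)$, $B_k=(1,0)^{\mathsf T}$ and a rational $M_k\in[M_k^*,M_k^*+\varepsilon^2]$.
- At step $m+1$, take $B_{m+1}=0$ and $E_{m+1}(s,z)=\sqrt\varepsilon\,(s-s^*z/\varepsilon,\ z/\varepsilon)$.
- At step $m+2$, take $E_{m+2}=\operatorname{diag}(R,0)$, $B_{m+2}=(1,0)^{\mathsf T}$ and $M_{m+2}=g$.

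Write $\mu=1+(s-s^*)^2$ and $b=gR^2(s-s^*)^2/2$. By (2), the continuation values from $(s,\varepsilon)$ at step $m+1$ are $\varepsilon f^\alpha(s)$, where

$$
f^0=g\mu+b+\mu\varphi(b/\mu),\qquad f^1=g\mu+2b-\mu\psi(b/\mu).
$$

Define the quadratic polynomials $Q^0=(g+d)\mu+b$ and $Q^1=(g-a)\mu+2b$. At $s^*$, we have $f^0=Q^0-d$. Every other endpoint of the chain is at distance at least $1/(C\prod_kc_k)$ from $s^*$. At these endpoints, for large $R$,

$$
|f^\alpha-Q^\alpha|=ad\mu^2/b\le\delta^2d\varpi/3. \tag{8}
$$

Fix such an $R$ with polynomially many bits.

*Step 3: Expansion of the value.* In this step, all implied constants are at most $2^{\mathrm{poly}}$ and independent of $\varepsilon$. Let

$$
f_k^\alpha(s)=\mathbb E\big[f^{\alpha_{m+1}}(s_{m+1})\mid\alpha_k=\alpha,\ s_k=s\big].
$$

We claim that

$$
V_1^\alpha(\xi)=p_1^\alpha+\varepsilon f_1^\alpha(1)+\mathcal O(\varepsilon^{3/2}). \tag{9}
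$$

First remove the constant $z^2=\varepsilon^2$ from the state and takeover costs at times $1,\dots,m+1$. This changes each value by at most $(m+1)(g+a+d)\varepsilon^2$. Call the resulting functions $\tilde V_k^\alpha(s)$. Monotonicity and comparison with the scalar game give

$$
\tilde V_k^\alpha(s)\ge p_k^\alpha s^2\qquad\text{for all }s\in\mathbb R. \tag{10}
$$

Put $Z=2\Gamma\max_kc_k$ and $\mathcal J_k=[Z^{-k},Z^k]$. On $\mathcal J_k$, the function $f_k^\alpha$ and its Lipschitz constant are bounded by $2^{\mathrm{poly}}$. We prove by backward induction that

$$
\tilde V_k^\alpha(s)=p_k^\alpha s^2+\varepsilon f_k^\alpha(s)+\mathcal O(\varepsilon^{3/2})\qquad\text{on }\mathcal J_k.
$$

At $k=m+1$, the argument of $\varphi$ and $\psi$ is $\mathcal O(\varepsilon)$. Both functions vanish there, so the expansion is exact.

For $k\le m$ and $s\in\mathcal J_k$, the points $\Gamma s$ and $\Gamma s/c_k$ lie in $\mathcal J_{k+1}$, at distance at least $Z^{-k-1}$ from its endpoints. The induction hypothesis gives the expansion of $v^1=\tilde V_{k+1}^1(\Gamma s)$. The input leading to $s'=\Gamma s/c_k$ gives

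$$
v^0\le\Gamma^2p_{k+1}^0s^2/c_k+\varepsilon f_{k+1}^0(\Gamma s/c_k)+\mathcal O(\varepsilon^{3/2}).
$$

By (7) and (10), any input that does at least as well has $|s'-\Gamma s/c_k|=\mathcal O(\sqrt\varepsilon)$. Hence $s'\in\mathcal J_{k+1}$. The induction hypothesis, (7) and the Lipschitz bound give the matching lower estimate for $v^0$.

The argument of $\varphi$ and $\psi$ is now $\Delta_k+\mathcal O(\varepsilon)$, where both functions are smooth. Taylor expansion of (2) puts weight $1-\eta_k^2$ on the perturbation of the holder's continuation and weight $\eta_k^2$ on the other. This is the recursion for $f_k^\alpha$.

By nonexpansiveness, the errors add over the steps. Each new error has a constant independent of the earlier errors, provided that their sum is at most $\varepsilon$. An $\varepsilon$ with polynomially many bits therefore suffices, and (9) follows.

*Step 4: Locating the value.* Put $Y=V_1^1(\xi)$ and $\gamma=\varepsilon d\varpi$. The numbers $p_k^\alpha$ and $\eta_k^2$ can be computed to polynomially many bits in polynomial time, since their recursions are Lipschitz. The same holds for $\mathbb E\,Q^{\alpha_{m+1}}(s_{m+1})$, since the moments $\mathbb E[s_k^i\mathbf 1_{\{\alpha_k=\alpha\}}]$, $i=0,1,2$, obey linear recursions.

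Take $\varepsilon$ small enough. By (8) and (9), rounding $p_1^1+\varepsilon\,\mathbb E\,Q^{\alpha_{m+1}}(s_{m+1})$ gives a rational $\hat Y$ with $|Y+\varepsilon dP-\hat Y|\le\delta^2\gamma$. Set $N_0=\hat Y+2\delta^2\gamma$. Then

$$
\begin{cases}N_0-Y\ge\gamma,&\text{if the instance is solvable},\\ 0<N_0-Y\le3\delta^2\gamma,&\text{otherwise}.\end{cases} \tag{11}
$$

For small $\varepsilon$, we also have $\gamma\le N_0$, $Y\ge N_0/2$ and $V_1^0(\xi)\le2N_0$.

*Step 5: Amplification.* Choose a power of two $\sigma$, with integer exponent, such that $\delta/4\le\sigma^2N_0^2/\gamma\le\delta$. Start at $x_0=(1,0)^{\mathsf T}$ with $E_0=\sigma\xi x_0^{\mathsf T}$, $B_0=0$ and $H_0=\xi$. By homogeneity,

$$
v^0=\sigma^2V_1^0(\xi)\le2\delta,\qquad v^1=\max_w\{Y(\sigma+w)^2-N_0w^2\}=\frac{\sigma^2YN_0}{N_0-Y}.
$$

All value functions are finite, since $N_0>Y$, the range of $E_0$ is spanned by $\xi$, and $H_k=0$ afterward.

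If the instance is solvable, (11) gives $v^1\le\delta$, so $V\le g+2\delta$. Otherwise $v^1\ge1/(24\delta)$, so

$$
V\ge g+\varphi(v^1)\ge g+d-24ad\delta.
$$

For small $\delta$, an $r$-approximation distinguishes these cases.

Finally, suppose that a strategy guarantees $rV$ and initially acts with probability $\beta$. In the solvable case, an idle adversary gives $g+\beta d\le r(g+2\delta)$. Thus $1-\beta$ exceeds a positive constant independent of small $\delta$. In the other case, an adversary that attacks and then plays optimally gives $g-a+(1-\beta)v^1\le r(g+d)$. Thus $1-\beta=\mathcal O(\delta)$. A constant-accuracy estimate of $\beta$ distinguishes the cases. ∎

## Appendix E: Proof of Theorem 4

Write $V_{[L]}^\alpha$ for the value with $L$ steps remaining. Since $V_{[1]}\ge V_{[0]}$, monotonicity shows that these functions increase with $L$. The bounds $\varphi\le d$ and $\psi\ge0$, together with two Lyapunov equations, give a computable rational $C$ with $V_{[L]}^\alpha(x)\le C|x|^2$. Hence $V_\infty$ is finite and satisfies (2). Letting $L\to\infty$ in Theorem 1(i) gives the computable $(1+d/g)$-approximation.

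### Part (i)

We adapt the relative-error argument for value iteration of Lincoln and Rantzer [13]. Fix $|x|=1$, and let $v^0,v^1,\Delta$ refer to $V_\infty$. Since $a\le g$, equation (2) gives $\Delta\le v^1\le C$. Also $\psi(C)<a\le g$, so $c:=(g-\psi(C))/C$ belongs to $(0,1]$.

Suppose that $V_{[L]}\ge\theta V_\infty$ everywhere, with $0\le\theta\le1$. Since $\psi(\theta\Delta)\le\psi(\Delta)$,

$$
V_{[L+1]}^1\ge\theta V_\infty^1+(1-\theta)(g-\psi(\Delta))\ge\big(\theta+c(1-\theta)\big)V_\infty^1.
$$

To bound $V_{[L+2]}^0$, let the adversary attack with its optimal probability $p$ in the stage game for $V_\infty^0$. We may take $p=0$ unless $\Delta>a$, in which case $v^1>a$.

If the defender acts, the expected cost exceeds $\theta V_\infty^0$ by at least $(1-\theta)(g+d-pa)\ge(1-\theta)d$. If it idles, the excess is at least

$$
(1-\theta)(g-pa+pcv^1)\ge(1-\theta)ca.
$$

Thus $1-\theta$ shrinks by the factor $1-\min\{c,d/C,ca/C\}$ every two steps, starting from $\theta=0$. This gives a computable horizon for any prescribed accuracy.

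### Part (ii)

We use the infinite Post correspondence problem. Given $m$ pairs $(A_i,A_i')$ of nonempty words over $\{1,2\}$, it is undecidable whether some infinite index sequence makes the two concatenations equal [14]. Put

$$
S=m(g+d),\qquad S_-=S-3d/4,\qquad S_+=S-d/2.
$$

*Step 1: Encoding the words.* We use a radix encoding in the spirit of [15]. Choose an integer $\beta\ge4$ with $g\beta^2>S_+$. Let $[A]$ be the base-$\beta$ number $0.A$. Start from $y_\emptyset=(0,1,1)$, and let the index $i$ act by

$$
(e,s,s')\mapsto\big(\beta(e+s[A_i]-s'[A_i']),\ \beta^{1-|A_i|}s,\ \beta^{1-|A_i'|}s'\big).
$$

After an index word $\omega$, we have $e=\beta^{|\omega|}([A_\omega]-[A'_\omega])$ and $0<s,s'\le1$. Here $A_\omega$ and $A'_\omega$ are the concatenations.

Choose a rational $\kappa>0$ so small that $(1+6\kappa^2)(S-d)\le S_-$ and $(1+6\kappa^2)S_+\le S-d/4$. Put $\hat y_\omega=(1,\kappa y_\omega)$ and $\varrho_{\omega i}=|\hat y_{\omega i}|^2/|\hat y_\omega|^2$. We need three facts.

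(a) Along an infinite solution, $\varrho_{\omega i}\le1+6\kappa^2$. Indeed, one concatenation is always a prefix of the other, so $|e|\le1$.

(b) Always $\varrho_{\omega i}\ge1/(1+6\kappa^2)$. This is clear if $|e|\le2$. If $|e|>2$, then $|e|$ at least doubles, and the norm increases.

(c) If there is no infinite solution, then $\varrho_{\omega i}\to\beta^2$ uniformly as $|\omega|\to\infty$. By König's lemma, all sufficiently long index words produce a mismatch within the first $j_0$ positions, for some fixed $j_0$. Hence $|e|\ge\beta^{|\omega|-j_0}/3$, which proves the claim.

*Step 2: An amplifier.* The state space will be a finite direct sum of copies of $\mathbb R^4$, called blocks. A nonzero state occupies one block and is a multiple of some $\hat y_\omega$. Each block has an owner. The owner's matrix describes keeping control, and the other matrix describes a takeover.

Play proceeds in rounds indexed by $\omega$. Within a round, we measure values and squared norms in units of the squared norm at the start of that round. We call the squared norm in these units the *weight*. All weights below are rational squares, so the transitions are rational linear maps.

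An amplifier consists of $K$ adversary-owned blocks of weight $\Gamma^2\mu$, followed by one of weight $\Gamma^2$. In each of the first $K$ blocks, keeping control advances to the next block, and a takeover sends the state to zero. In the last block, keeping control leads to a block of weight $\Gamma^2Z/g$ that both matrices annihilate. A takeover there starts a new round with a value that we write as $\Gamma^2v$.

By (2), the value at the entrance is the nondecreasing function $\Theta(v)=\Gamma^2\Upsilon^{K}(\chi(v))$, where $\Upsilon^K$ is the $K$-fold iterate and

$$
\chi(v)=g+Z-\psi(Z-v),\qquad \Upsilon(v)=v+\mu\big(g-\psi(v/\mu)\big).
$$

For any prescribed $\Omega$, we can arrange that

$$
\Theta(S_-)\le a,\qquad\Theta(S_+)\ge\Omega. \tag{12}
$$

First take $Z>S_++d$. Since $\psi$ is strictly increasing on $[d,\infty)$, we have $0<\chi(S_-)<\chi(S_+)$. Since $\psi(v)\to a>g$, there are $v_*>0$ and a positive rational square $\tau$ with

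$$
\chi(S_-)<\tau(\psi(v_*)-g),\qquad\tau(a-g)<\chi(S_+).
$$

Let $K$ be a perfect square and $\mu=\tau/K$. The map $\Upsilon$ subtracts at most $\mu(a-g)$ from any argument. It subtracts at least $\mu(\psi(v_*)-g)$ from an argument at least $\mu v_*$, and it preserves $(-\infty,\mu v_*]$. Therefore

$$
\Theta(S_-)\le\Gamma^2\tau v_*/K,\qquad\Theta(S_+)\ge\Gamma^2\big(\chi(S_+)-\tau(a-g)\big).
$$

Choosing $\Gamma$ and then $K$ large gives (12).

*Step 3: A round.* A round has $m$ defender-owned blocks of weight 1. Keeping control advances through them and then sends the state to zero. A takeover in block $i$ enters the $i$-th copy of the amplifier. Its exit replaces $\hat y_\omega$ by $\hat y_{\omega i}$ and returns to the first defender-owned block. All rounds reuse the same blocks.

Let $W(\omega)$ be the normalized steady-state value of round $\omega$, and put $v_i=\varrho_{\omega i}W(\omega i)$. Then $W(\omega)=w_1\ge g$, where $w_{m+1}=0$ and

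$$
w_i=g+w_{i+1}+\varphi\big(\Theta(v_i)-w_{i+1}\big).
$$

All $w_i$ lie in $[0,S]$. For large $\Omega$, (12) therefore gives

$$
\min_iv_i\le S_-\ \Longrightarrow\ w_1\le S-d,\qquad \min_iv_i\ge S_+\ \Longrightarrow\ w_1\ge S-d/4. \tag{13}
$$

Suppose that there is no infinite solution. By (c) and $W\ge g$, all $v_i$ exceed $S_+$ at sufficiently long words. Induction toward the root, using (b) and (13), gives $W(\emptyset)\ge S-d/4$.

Suppose instead that there is an infinite solution. Let $W_L$ be the normalized value with $L$ steps remaining. Since values increase with the horizon, $W_L(\omega)$ is at most the number $w_1$ computed from $v_i=\varrho_{\omega i}W_{L-1}(\omega i)$. We have $W_0=g\le S-d$. Induction on $L$, using (a) and (13), gives $W_L(\omega)\le S-d$ at every prefix of the solution. Hence $W(\emptyset)\le S-d$.

*Step 4: The initial block.* Start from $x_1=\hat y_\emptyset$ in one further defender-owned block. Keeping control sends the state to zero. A takeover enters a copy of the amplifier whose exit starts round $\emptyset$. Then

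$$
V_\infty/|x_1|^2=g+\varphi\big(\Theta(W(\emptyset))\big).
$$

This equals $g$ if an infinite solution exists. Otherwise it is at least $g+\varphi(\Omega)$, which exceeds $rg$ for large $\Omega$. An $r$-approximation would therefore decide the infinite Post correspondence problem.

Finally, under either matrix alone, every block reaches zero in finitely many steps. Both matrices are therefore nilpotent. ∎
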